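\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\uP}{\underline{P}}
\newcommand{\be}{\bar\eta}

\begin{document}
\title[Market power and decentralization in PoS]{Market power and decentralization in the Proof of Stake economy -- a liquidity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether trading decentralizes a Proof of Stake blockchain. We study a finite game behind Tang's mean field model of staking under a centralized exchange. In it, $K$ miners with a common discount rate commit to deterministic staking schedules, pay a strongly convex transaction cost $L$, and know that their own stakes dilute the yield. The token supply is unbounded, with regular subexponential growth. Suppose that the permanent price impact is small, and that the expected price would stay above $L'(1)$ by a fixed margin even if all staked tokens were sold. We prove that Nash equilibria exist, and that in each of them the shares approach $1/K$ exponentially fast, from any positive initial stakes and uniformly in the horizon. With no permanent impact and an infinite horizon, we find the exact rate and show that the threshold $L'(1)$ is sharp: below it, a sufficiently large miner becomes the only validator in finite time. If moreover the cost is quadratic, issuance is constant and the initial yield equals the discount rate, we determine the critical initial share up to a factor $1-1/K$. In that setting, when all initial shares are small, the equilibrium is unique and its rate of decentralization stays positive as $K\to\infty$, whereas price-taking miners would keep their shares forever.
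\end{abstract}

\maketitle

\section{Introduction}\label{sc1}

In a Proof of Stake (PoS) blockchain, the right to validate blocks and the reward for doing so are distributed in proportion to the tokens staked. Since rewards can be staked again, there is a long-standing concern that control will end up in a few hands \cite{Fanti}. The protocol by itself is neutral: without trading, each miner's share is a martingale, so initial inequality is not corrected \cite{RS21,Tang22}. It is natural to ask whether the market corrects it.

Tang \cite{Tangsuv,Tang26} proposed a model for this question, in which the miners also trade on a centralized exchange with transaction costs and price impact. He passed to a mean field problem, where each miner takes the price and the staking yield as given. It is shown in \cite{Tang26} that this problem is well-posed for short times, during which concentration falls if the miners are net buyers and rises if they are net sellers. The long-time behavior of the staking profile and of the staking ratio is singled out there as the main problem, and is left open.

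The purpose of this paper is to study that problem for the $K$ miners themselves, without the price-taking approximation. Two forces then compete. A miner with share $s$ earns only the fraction $1-s$ of the yield on an additional token, because she dilutes her own stake. So large miners value tokens less than small ones, which decentralizes. On the other hand, a large miner has more rewards to sell, and convex costs push her to keep them. Let $P_0$ be the initial price and $L$ the transaction cost. The outcome is governed by
\[
s^*:=(L')^{-1}(P_0),
\]
the rate of sale, as a fraction of issuance, that maximizes a miner's revenue.

We consider open-loop Nash equilibria in staking schedules, with a common discount rate $\beta$, a strongly convex cost, and a class of supplies containing the polynomial schemes of \cite{Tang26}. Our results are as follows.
\begin{itemize}
\item If $s^*>1$, equilibria exist, and all of them approach equal shares exponentially fast from any positive initial stakes. This holds for a small permanent impact $\eta$ until the cumulative issuance is of order $1/\eta$, and for all time if $\eta=0$ (Theorem \ref{thm:main}).
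\item Let $\eta=0$ and let the horizon be infinite. Then equilibria exist for every $s^*$. If $s^*<1$, a large enough miner drives out all the others in finite time. If $s^*<1/K$, any initial lead suffices. For $s^*>1/K$ we classify the equilibria, and compute the exact rate and the staking ratio of those that decentralize (Theorem \ref{thm:phase}).
\item Assume in addition quadratic costs, constant issuance and initial yield $\beta$. A leading miner whose share is below $(1-1/K)s^*$ is diluted to $1/K$, while a strict leader whose share is above $s^*$ takes everything. If all initial shares are small, the equilibrium is unique, and inequality decays at a rate close to $\beta(\sqrt{1/4+s^*}-1/2)$, however large $K$ is (Theorem \ref{thm:AC}).
\end{itemize}
The last statement shows that market power need not disappear in a large population: price takers in the same setting never change their stakes. The mechanism also differs from the one in \cite{Tang26}, since here the shares converge while the miners are net sellers.

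The idea that market power works against inequality comes from growth theory. Sorger \cite{Sorger} introduced Ramsey households who internalize their effect on the interest rate, and Becker and Foias \cite{BF07} studied the resulting dynamics. \"Ozer and Sa\u{g}lam \cite{OS16}, the closest work that we know, showed that such strategic behavior lets the poor catch up with the rich. See \cite{MS13} for global convergence in the competitive Ramsey model. In our game the revenue is not monotone in the amount sold, which is what creates the threshold and the monopoly. We also have to deal with a time-dependent supply, price impact and binding state constraints. The factor $1-s$ is familiar from static Tullock contests \cite{Tullock} and mining games \cite{AW22}. We also mention \cite{Per26}, where centralization of a PoS chain is driven by outside returns.

\medskip
{\bf Organization of the paper}: Section \ref{sc2} sets up the game. Section \ref{sc3} proves decentralization under a liquid exchange. Section \ref{sc4} describes the long-time behavior and the phase transition. Section \ref{sc5} treats quadratic costs and large populations, and Section \ref{sc6} concludes.

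\medskip
{\bf Notations}:
\begin{itemize}
\item $\|\cdot\|_\infty$ is the sup-norm, $u^+:=\max(u,0)$, and $[0,T]$ means $[0,\infty)$ if $T=\infty$.
\item $c$ and $C$ denote positive constants that may change from line to line.
\item Relations between derivatives of Lipschitz functions hold almost everywhere.
\end{itemize}

\section{Problem formulation}\label{sc2}

The dynamics, the price and the objective are those of \cite[Section 2]{Tang26}. The differences are listed at the end of the section.

\subsection{The PoS model}
Let $N(t)$ be the token supply. There are $K\ge2$ miners, and miner $k$ stakes $X_k(t)$ tokens, with
\[
X_1(0)\ge\dots\ge X_K(0)>0.
\]
The total stake, the shares and the staking yield are
\[
S:=\sum_kX_k,\qquad s_k:=\frac{X_k}{S},\qquad a:=\frac{N'}{S}.
\]
If miner $k$ buys at rate $\nu_k$, then
\begin{equation}\label{eq:X}
X_k'=aX_k+\nu_k=N's_k+\nu_k .
\end{equation}
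Concentration is measured by the normalized Herfindahl--Hirschman index
\[
\mathcal H:=K\sum_ks_k^2=1+\sum_{j<k}(s_j-s_k)^2 .
\]
Trading at rate $\nu$ costs $N'L(\nu/N')$ per unit of time. We assume throughout:
\begin{itemize}
\item[(A1)] $N\in\mathcal C^2([0,\infty))$ and $N'>0$. As $t\to\infty$, $N(t)\to\infty$ and $g(t):=N''(t)/N'(t)\to0$.
\item[(A2)] $L\in\mathcal C^2(\mathbb R)$ is even, $L(0)=0$, and $L''\ge1/\Lambda$ for some $\Lambda>0$.
\end{itemize}
Assumption (A1) covers $N(t)=(N(0)^{1/\alpha}+ct)^\alpha$ for all $\alpha,c>0$. It implies that $N'/N\to0$, and that $N$ and $N'$ grow subexponentially. By (A2), the function $\phi:=(L')^{-1}$ is an odd, $\Lambda$-Lipschitz, $\mathcal C^1$ bijection of $\mathbb R$ with $\phi'>0$.

\subsection{Price formation}
The number of unstaked tokens is $Z=N-S$. The price is $P_0+\sigma B(t)-\eta(Z(t)-Z(0))$, where $B$ is a Brownian motion, $P_0>0$, and $\eta\ge0$ is the permanent impact \cite{AC01}. Strategies will be deterministic, so only the expected price $p$ matters. It is given by
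\[
p=f+\eta S,\qquad f(t):=P_0-\eta\big(S(0)+N(t)-N(0)\big),
\]
and $p'=\eta\sum_k\nu_k$. The \emph{floor price} $f$ is the price that would prevail if all staked tokens were sold. We fix $\uP\in(0,P_0]$, and consider horizons $T\in(0,\infty]$ such that
\begin{equation}\label{eq:floor}
f\ge\uP\quad\text{on }[0,T].
\end{equation}
If $\eta=0$, every $T\le\infty$ is allowed. If $\eta>0$, then $T$ is finite, and the condition reads $N(T)-N(0)\le(P_0-\uP)/\eta-S(0)$.

\subsection{The staking game}
With discount rate $\beta>0$, the consumption-investment problem in \cite{Tang26} reduces to maximizing
\begin{equation}\label{eq:J}
J_k:=-\int_0^Te^{-\beta t}\Big[p\,\nu_k+N'L\Big(\frac{\nu_k}{N'}\Big)\Big]dt+e^{-\beta T}p(T)X_k(T).
\end{equation}
If $T=\infty$, the last term is absent. In that case $p\equiv P_0$, and the revenue $P_0u-L(u)$ from selling at rate $uN'$ has its unique maximum at $u=s^*=\phi(P_0)$. So $J_k$ is well defined in $[-\infty,\infty)$.

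\medskip
\noindent{\bf Staking game.} A profile $(X_1,\dots,X_K)$ is \emph{admissible} if the $X_k$ are locally Lipschitz and nonnegative, take the given initial values, and satisfy $S>0$ on $[0,T]$. The trading rates are then determined by \eqref{eq:X}. An \emph{equilibrium} is an admissible profile in which no miner $k$ can increase $J_k$ by an admissible change of $X_k$ alone.

\medskip
Three points of comparison with \cite{Tang26} are in order. First, a miner now accounts for her effect on $a$ and $p$. When she deviates, her rivals keep the stakes to which they have committed, as in Cournot competition. For a price taker, choosing $X_k$ and choosing $\nu_k$ are the same thing. Second, a miner who has sold out may buy again. Third, we impose no upper bound on the stakes, so the game depends on $N$ only through $N'$. In Theorem \ref{thm:main} we obtain $S\le CN'$ with $C$ independent of $Z(0)$, so there $S\le N$ holds automatically once $Z(0)$ is large enough.

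\section{Decentralization under a liquid exchange}\label{sc3}

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume (A1), (A2) and $L'(1)<\uP\le P_0$. There are $\eta_0,\lambda,C>0$, depending only on $K,\beta,N',L,P_0,\uP$ and the initial stakes, with the following property. For every $\eta\in[0,\eta_0]$ and every $T\le\infty$ satisfying \eqref{eq:floor}, an equilibrium exists, and every equilibrium satisfies
\[
\max_k\Big|s_k(t)-\frac1K\Big|\le Ce^{-\lambda t}
\quad\text{and}\quad
\frac1C\le a(t)\le C\qquad\text{for all }t\in[0,T].
\]
\end{theorem}

The condition $\uP>L'(1)$ says that a miner who placed no value on her stake would sell faster than the protocol issues tokens. She cannot do so for long, so the marginal value of stake stays away from zero. Dilution then contracts the gap between any two miners. The next subsections make this precise.

We use the notation
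\[
y_k:=\frac{X_k}{N'},\qquad y:=\sum_ky_k=\frac1a,\qquad \be:=\sup_{[0,T]}\eta N'.
\]
By \eqref{eq:floor}, we have $\eta(N(t)-N(0))\le P_0$ on $[0,T]$. Since $N'(t)/(N(t)-N(0))\to0$, it follows that $\be\to0$ as $\eta\to0$, uniformly in $T$. We always assume $K\Lambda\be\le\beta/8$. Constants in this section do not depend on $\eta$, $T$ or the parameter $\delta$ below. The hypothesis $\uP>L'(1)$ is not used before Section \ref{sc:proof}.

\subsection{First-order conditions}
The marginal value of stake to miner $k$ is $q_k:=p+L'(\nu_k/N')$. Consider the system
\begin{equation}\label{eq:E}
\begin{aligned}
X_k'&=aX_k+\nu_k,\qquad \nu_k=N'\phi(q_k-p),\\
q_k'&=\big(\beta-a(1-s_k)\big)q_k+\eta\nu_k-\mu_k,
\end{aligned}
\end{equation}
with the end condition
\begin{equation}\label{eq:end}
\begin{cases}
q_k(T)=p(T)+\eta X_k(T)\ \text{ for all }k,&\text{if }T<\infty,\\
\text{no }\nu_k\text{ is positive on a half-line},&\text{if }T=\infty.
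\end{cases}
\end{equation}
Let $\psi(u):=\min(1,(1-u)^+)$. A \emph{$\delta$-solution} is an admissible profile together with locally Lipschitz functions $q_k\ge0$ satisfying \eqref{eq:E}--\eqref{eq:end}, where
\begin{itemize}
\item for $\delta=0$: $\mu_k\ge0$, and $\mu_k=0$ on $\{X_k>0\}$;
\item for $\delta>0$: $T<\infty$ and $\mu_k=2\beta\psi(y_k/\delta)q_k$.
\end{itemize}
In both cases $X_k$ is $\mathcal C^1$, $\mu_k\ge0$, and $\mu_k=0$ on $\{y_k>\delta\}$. The case $\delta>0$ is a penalization, used to prove existence.

\begin{lemma}\label{lem:nec}
Every equilibrium is a $0$-solution, and $q_k=p$ on $\{X_k=0\}$.
\end{lemma}

\begin{proof}
Not trading is an admissible deviation, so $J_k$ is finite. Let $v$ be Lipschitz, with bounded support and $v(0)=0$. The derivative of $J_k$ in the direction $v$ is
\begin{equation}\label{eq:dJ}
\int_0^Te^{-\beta t}\big[-q_k\big(v'-a(1-s_k)v\big)-\eta\nu_kv\big]dt+e^{-\beta T}\big(p+\eta X_k\big)(T)\,v(T).
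\end{equation}
It is nonpositive if $v\ge0$, and zero if $v$ is supported in $\{X_k>0\}$. Hence, after modification on a null set,
\[
e^{-\beta t}q_k(t)+\int_0^te^{-\beta r}\big(a(1-s_k)q_k-\eta\nu_k\big)dr
\]
is nonincreasing, and locally constant on $\{X_k>0\}$. In particular $q_k(t+)\le q_k(t-)$. At a zero $t<T$ of $X_k$, the constraint $X_k\ge0$ forces $q_k(t-)\le p(t)\le q_k(t+)$. So $q_k$ is continuous, and equals $p$ at these zeros.

If $T<\infty$, taking $v$ concentrated near $T$ gives $q_k(T-)\ge p(T)+\eta X_k(T)$, with equality if $X_k(T)>0$. If $X_k(T)=0$, then $q_k(T-)\le p(T)$, and equality holds again. The continuous function $q_k-p$ vanishes on $\{X_k=0\}$, and elsewhere its derivative is bounded on bounded time intervals. So $q_k$ is locally Lipschitz, and \eqref{eq:E} holds.

Where $q_k<\uP$, we have $\nu_k<0$ and $q_k'\le(\beta-a(1-s_k))q_k$. So if $q_k(t_0)<0$, then $q_k$ stays negative. For $T<\infty$ this contradicts the terminal condition. For $T=\infty$ it means that $\nu_k<-s^*N'$ after $t_0$. Selling at the rate $s^*N'$ instead gives a larger stake, by ODE comparison, and a strictly larger payoff. Hence $q_k\ge0$. Finally, if $T=\infty$, a miner who buys on a half-line would gain by ceasing to trade.
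\end{proof}

For $\eta>0$, the terminal payoff is convex in $X_k(T)$, so sufficiency needs an argument.

\begin{lemma}\label{lem:suff}
Let an admissible profile and bounded functions $q_k\ge0$ satisfy \eqref{eq:E} with $\delta=0$, and also \eqref{eq:end} if $T<\infty$. The profile is an equilibrium if $\eta=0$, or if for some $c_1\in(0,\frac1{2\Lambda}]$ we have $\be\le2\beta c_1$ and $q_k-\eta S\ge c_1$ for all $k$.
\end{lemma}

\begin{proof}
Let miner $k$ deviate to $X_k+v$, with payoff $\widetilde J_k$, and put $Y:=S-X_k$. Her share changes by $\Delta$, where
\[
\Delta:=\frac{Yv}{S(S+v)}=\frac{Yv}{S^2}-D,\qquad D:=\frac{Yv^2}{S^2(S+v)}.
\]
We have $v\Delta=SD$, and $D\ge\Delta^2$ because $Y\le S+v$. Her trading rate changes by $v'-N'\Delta$.

Let $T<\infty$. We expand \eqref{eq:J} using (A2) and $e^{-\beta T}v(T)^2=\int_0^Te^{-\beta t}(2vv'-\beta v^2)dt$. The linear part \eqref{eq:dJ} equals $-\int_0^Te^{-\beta t}\mu_kv\,dt$, which is nonpositive because $v\ge0$ on $\{X_k=0\}$. What remains gives
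\[
\widetilde J_k-J_k\le-\int_0^Te^{-\beta t}\Big[(q_k-\eta S)N'D+\frac{(v'-N'\Delta)^2}{2\Lambda N'}-\eta vv'+\eta\beta v^2\Big]dt.
\]
The bracket is nonnegative if $\eta=0$. Under the second hypothesis, its first two terms add up to at least $c_1v'^2/(2N')$, and its last two to at least $-\eta v'^2/(4\beta)$. So it is again nonnegative.

If $T=\infty$, the same computation bounds the gain on $[0,t]$ by $-e^{-\beta t}q_k(t)v(t)\le e^{-\beta t}q_k(t)X_k(t)$. This tends to $0$, because $q_k$ is bounded and $X_k'\le CN'$.
\end{proof}

\subsection{A priori estimates}
Let $Q:=\max_kq_k$. For a $\delta$-solution, we have $-\Lambda p\le\nu_k/N'\le\Lambda q_k$. Therefore
\begin{equation}\label{eq:basic}
q_k'\le\big(2\beta-a(1-s_k)\big)q_k,\qquad
-\frac\beta8\,p\le p'\le K\Lambda\eta N'Q\le\frac\beta8\,Q .
\end{equation}

\begin{lemma}\label{lem:upper}
There is $M$ such that, for $\be$ and $\delta$ small, every $\delta$-solution satisfies $p\le M$ and $Q\le M$. Consequently $|X_k'|\le(1+\Lambda M)N'$. The constant $M$ depends on the initial stakes only through $X_K(0)$.
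\end{lemma}

\begin{proof}
Let $h:=\frac{\log2}{3\beta}$, and choose $M_0$ with $\phi(M_0/2)\,he^{-h\|g\|_\infty}\ge2/\beta$. Suppose $q_k(t)-2p(t)\ge M_0$ at a time $t\ge h$. By \eqref{eq:basic}, on $[t-h,t]$ we have
\[
q_k-p\ge e^{-2\beta h}q_k(t)-e^{\beta h}p(t)\ge M_0/2.
\]
The purchases made on this interval give $y_k(t)\ge2/\beta$. So at such times $a\le\beta/2$, $\mu_k=0$ and $q_k'\ge\frac\beta2q_k$. It follows that if $Q-2p$ exceeds $M_0$ at a time $t\ge h$, it increases from then on. For $T<\infty$ this is impossible, because $Q(T)\le p(T)+\eta S(T)\le2p(T)$. For $T=\infty$, $p$ is constant, and the same inequality shows that some miner buys forever. Thus $Q\le2p+M_0$ on $[h,T]$.

Let $t_1:=\min(h,T)$. On $[0,t_1]$, \eqref{eq:basic} gives $Q\le2Q(0)$ and $p\le P_0+2K\Lambda\be hQ(0)$. Pick $k$ with $q_k(0)=Q(0)$. As long as she buys, $X_k\ge X_K(0)$. So $\mu_k=0$ for small $\delta$, and
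\[
q_k\ge\chi Q(0),\qquad\text{where }\chi:=\exp\Big(-\frac{N(h)-N(0)}{X_K(0)}\Big).
\]
If $2K\Lambda\be h\le\chi/4$, we get $q_k-2p\ge\chi Q(0)/2-2P_0$ during this time. If the right side exceeded $M_0$, she would buy throughout $[0,t_1]$, and $Q-2p>M_0$ at $t_1$. This has been excluded both at $h$ and at $T$. So $Q(0)$ is bounded, and $Q\le2p+C$ on $[0,T]$.

Finally, $p'\le K\Lambda\eta N'(2p+C)$ and $\int_0^T\eta N'\le P_0$. Gr\"onwall's inequality bounds $p$.
\end{proof}

From now on, $\be$ and $\delta$ are small enough for Lemma \ref{lem:upper} to apply. The next lemma turns liquidity into estimates.

\begin{lemma}\label{lem:lower}
Fix $b\in(0,\uP)$ and $\gamma>0$. Consider a $\delta$-solution, an index $k$, and $U\in\{X_k,S\}$ such that
\begin{equation}\label{eq:liq}
q_k(t)\le b\quad\Longrightarrow\quad U'(t)\le-\gamma N'(t).
\end{equation}
\begin{enumerate}
\item For every $C_1$ there is $c>0$ such that $U(t)\le C_1N'(t)$ implies $q_k(t)\ge c$.
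\item If $U\le KX_k$ on $[0,T]$ and $\be\Lambda M\le\beta b/4$, then $U\le CN'$ and $q_k\ge c$ on $[0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Choose $\tau$ such that $\gamma(N(t+\tau)-N(t))>C_1N'(t)$ for all $t\ge0$. This is possible for large $t$ because $g\to0$, and for bounded $t$ because $N\to\infty$. Suppose $q_k(t)\le be^{-2\beta\tau}$. By \eqref{eq:basic}, $q_k\le b$ on $[t,\min(t+\tau,T)]$. Then \eqref{eq:end} gives $T>t+\tau$, and \eqref{eq:liq} gives $U(t+\tau)<0$, which is absurd.

(2) The function $z:=U/N'$ satisfies $|z'|\le C(1+z)$. Choose $\tau$ with $be^{\beta\tau/2}>2M$. Then choose $R$ such that $z(t)\ge R$ implies $z\ge2K/\beta$ on $[t,t+\tau]$. Suppose that $z(t)\ge R$ and $t+\tau\le T$. On $[t,t+\tau]$ we have $y_k\ge2/\beta$, so
\[
q_k'\ge\frac\beta2q_k-\be\Lambda M\ge\frac\beta2\Big(q_k-\frac b2\Big).
\]
Since $q_k(t+\tau)\le M$, we get $q_k(t)\le b$. Hence $U'(t)\le-\gamma N'(t)$.

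Take $t_1$ such that $|g|R<\gamma$ on $[t_1,\infty)$. As $U(t_1)\le C$ and $N\to\infty$, there is a fixed $t_2$ with $\gamma(N(t_2)-N(t_1))>U(t_1)$. If $t_2+\tau\le T$, then $z<R$ somewhere in $[t_1,t_2]$. From then until $T-\tau$ we have $z\le R$, because $z'=U'/N'-gz<0$ whenever $z=R$. The rest of $[0,T]$ consists of at most two intervals of bounded length, on which Gr\"onwall's inequality applies. So $z\le C$, and part (1) bounds $q_k$ from below.
\end{proof}

\begin{lemma}\label{lem:yield}
For every $C_1$ there is $C$ such that, for any $\delta$-solution, $\int_{(t-1)^+}^ta\le C_1$ implies $a(t)\le C$. In particular, if $q_1,q_2\ge c$ on $[0,T]$, then $a\le C$ on $[0,T]$.
\end{lemma}

\begin{proof}
We have $|(\log a)'|=|g-S'/S|\le\|g\|_\infty+Ca$. So the oscillation of $\log a$ on $[(t-1)^+,t]$ is bounded. This interval contains either $0$ or a point where $a\le C_1$, which proves the first claim. For the second, \eqref{eq:basic} gives $(\log q_1q_2)'\le4\beta-a$, and we integrate.
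\end{proof}

Without permanent impact, a larger miner always values stake less.

\begin{lemma}\label{lem:order}
Let $\eta=0$. For a $\delta$-solution, $X_j(t)\ge X_k(t)$ implies $q_j(t)\le q_k(t)$. Two stakes that meet stay equal. In particular, $X_1\ge\dots\ge X_K$ and $q_1\le\dots\le q_K$ at all times.
\end{lemma}

\begin{proof}
On $\{X_j>X_k\}$ we have $\mu_jq_k\le\mu_kq_j$. So on this set, wherever $q_j>0$,
\begin{equation}\label{eq:ratio}
(q_k/q_j)'\le-a(s_j-s_k)\,q_k/q_j\le0 .
\end{equation}
Suppose that $X_j\ge X_k$ and $q_j>q_k$ at some time. As long as $q_j>q_k$, we have $(X_j-X_k)'>a(X_j-X_k)$. So $X_j>X_k$, $q_j$ stays positive, and \eqref{eq:ratio} applies. Hence $q_j>q_k$ persists. If $T<\infty$, this contradicts $q_j(T)=q_k(T)$. If $T=\infty$, then $q_j'\ge(\beta-a)q_j$, so $e^{-\beta t}q_j(X_j-X_k)$ is positive and nondecreasing. But it tends to $0$ by Lemma \ref{lem:upper}.

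This proves the first claim. It gives $\frac d{dt}(X_j-X_k)^2\le2a(X_j-X_k)^2$, which proves the second.
\end{proof}

\subsection{Solving the first-order system}

\begin{proposition}\label{prop:exist}
Suppose that there is a continuous function $\underline S>0$ on $[0,\infty)$ such that $S\ge\underline S$ for all $\delta$-solutions with small $\delta>0$ and any finite horizon $T'\le T$. If $T<\infty$, there is a $0$-solution. If $\eta=0$, there is an equilibrium.
\end{proposition}

\begin{proof}
Let $T<\infty$ and $\delta>0$. Then \eqref{eq:E} is an ODE with locally Lipschitz coefficients on $\{S>0\}$, with no sign constraint on $X_k$ or $q_k$. On this domain $p\ge\uP$. Let $\Omega\subset[0,T]\times\mathbb R^K$ be the relatively open set of pairs $(T',q(0))$ for which the solution exists on $[0,T']$. Define on $\Omega$ the continuous map
\[
\Phi(T',q(0)):=\big(q_k(T')-p(T')-\eta X_k(T')^+\big)_{1\le k\le K}.
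\]

We claim that a zero of $\Phi$ is a $\delta$-solution with horizon $T'$. As in Lemma \ref{lem:nec}, $q_k\le0$ would persist until $T'$, so all $q_k$ are positive. Hence $p'\ge-\beta p/8$. If $X_k$ takes a negative value, there is a time at which $X_k<0$ and $q_k<p$. While these two inequalities hold, $X_k'<0$ and $(\log(q_k/p))'\le-\beta+\beta/8<0$. So they persist until $T'$, contradicting $\Phi=0$. This proves the claim.

By Lemma \ref{lem:upper} and the hypothesis, the trajectories of all zeros stay in one compact subset of $\{S>0\}$. So $\Phi^{-1}(0)$ is a compact subset of $\Omega$. By the generalized homotopy invariance of the Brouwer degree \cite[Chapter 2]{Lloyd}, the degree at $0$ of $\Phi(T',\cdot)$ on the corresponding slice of $\Omega$ does not depend on $T'$. At $T'=0$ this map is a translation of $\mathbb R^K$, so the degree is $1$. Hence a $\delta$-solution with horizon $T$ exists.

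On compact time intervals, these solutions are bounded and Lipschitz uniformly in $\delta$ and $T$, and the $\mu_k$ are bounded. Let $\delta\to0$ along a subsequence such that $(X,q)$ converges uniformly and $\mu$ converges weakly-$*$. The limit is a $0$-solution. For an infinite horizon we also let $T\to\infty$, and obtain a solution of \eqref{eq:E} with $\delta=0$ and $0\le q_k\le M$. When $\eta=0$, Lemma \ref{lem:suff} applies in both cases.
\end{proof}

\subsection{Contraction of the gaps}

\begin{proposition}\label{prop:contr}
For every $c_0>0$ there are $\lambda,C>0$ such that the following holds for small $\be$. If a $0$-solution satisfies $c_0\le a\le1/c_0$ and $\min_kq_k\ge c_0$ on $[0,T]$, then for all $j,k$,
\[
|s_j-s_k|+|\log(q_j/q_k)|\le Ce^{-\lambda t}\quad\text{on }[0,T].
\]
\end{proposition}

\begin{proof}
Put $d:=y_j-y_k$ and $\ell:=\log(q_j/q_k)$, so that $s_j-s_k=ad$. By \eqref{eq:E} and the mean value theorem,
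\begin{equation}\label{eq:gap}
d'=(a-g)d+\kappa\ell,\qquad
\ell'=a^2d+\xi\ell+\frac{\mu_k}{q_k}-\frac{\mu_j}{q_j}.
\end{equation}
Here $\kappa=q\,\phi'(q-p)$ for some $q$ between $q_j$ and $q_k$, so $c\le\kappa\le C$. Also $\xi\ell=\eta(\nu_j/q_j-\nu_k/q_k)$, with $|\xi|\le C\be$; we may assume $|\xi|\le1$.

On $\{d>0\}$ we have $\mu_j=0$, so $W_\vartheta:=\vartheta d-\ell$ satisfies
\[
W_\vartheta'\le-(\vartheta\kappa-\xi)W_\vartheta+\big[\vartheta(a-g)+\vartheta(\vartheta\kappa-\xi)-a^2\big]d .
\]
Fix $\theta>0$ such that the square bracket is nonpositive for $0<\vartheta\le2\theta$. Then
\begin{equation}\label{eq:W}
W_\vartheta'\le-(\vartheta\kappa-\xi)W_\vartheta\quad\text{on }\{d>0\},\qquad\vartheta\in\{\theta,2\theta\}.
\end{equation}
Take $\be$ so small that $|\xi|\le\theta\kappa$ and $\be\le\theta c_0$.

We claim that $d\ge0$ implies $\ell\le\theta d$. If $T=\infty$, this follows from Lemma \ref{lem:order}. If $T<\infty$, then $q_j-q_k=\eta N'd$ at $T$, so $|\ell(T)|\le\theta|d(T)|$. Suppose that $d\ge0$ and $W_\theta<0$ at some $t_0<T$. Then $\ell(t_0)>0$, so by \eqref{eq:gap} we may assume $d(t_0)>0$, after increasing $t_0$ slightly. As long as $d>0$ and $W_\theta<0$, we have $d'\ge-\|g\|_\infty d$ and \eqref{eq:W}. So both inequalities persist until $T$, a contradiction.

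The claim also holds with $j$ and $k$ exchanged. Hence $W:=|2\theta d-\ell|$ vanishes on $\{d=0\}$, equals $W_{2\theta}$ on $\{d>0\}$, and satisfies $W\ge\max(\theta|d|,|\ell|)$. By \eqref{eq:W} and its symmetric counterpart, $W'\le-\theta\kappa W$ almost everywhere. Since $W(0)\le C$, the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sc:proof}
We proceed in three steps, decreasing $\eta_0$ as needed to make $\be$ small.

\smallskip\noindent{\bf Step 1}.
Since $\uP>L'(1)$, there is $b\in(0,\uP)$ with $\gamma:=\phi(\uP-b)-1>0$. If $q_k\le b$, then
\[
X_k'=N'\big(s_k-\phi(p-q_k)\big)\le-\gamma N'.
\]
So Lemma \ref{lem:lower}(2) applies to every $k$, with $U=X_k$. Together with Lemma \ref{lem:yield}, it gives $c_0>0$ such that $\min_kq_k\ge c_0$ and $c_0\le a\le1/c_0$ for all $\delta$-solutions with small $\delta\ge0$ and any horizon allowed by \eqref{eq:floor}.

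\smallskip\noindent{\bf Step 2}.
Proposition \ref{prop:exist} applies with $\underline S=c_0N'$. If $\eta=0$, it gives an equilibrium. If $\eta>0$, it gives a $0$-solution, and $q_k-\eta S\ge c_0-\be/c_0\ge c_0/2$ for small $\be$. By Lemma \ref{lem:suff}, this solution is an equilibrium once $\be$ is small enough.

\smallskip\noindent{\bf Step 3}.
Every equilibrium is a $0$-solution by Lemma \ref{lem:nec}. Step 1 and Proposition \ref{prop:contr} give the stated bounds. \qed

\section{Long-time behavior and phase transition}\label{sc4}

In this section and the next, $\eta=0$ and $T=\infty$, and we take $\uP=P_0$. We call an equilibrium \emph{egalitarian} if $s_k(t)\to1/K$ for all $k$. We call it \emph{monopolistic} if $X_2=\dots=X_K=0$ from some time on. Set
\[
a_K:=\frac{\beta K}{K-1},\qquad\text{and, for }s^*>\frac1K,\qquad
\lambda_K:=a_K\Bigg(\sqrt{\frac14+\frac{P_0-L'(1/K)}{L''(1/K)}}-\frac12\Bigg).
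\]

\begin{theorem}\label{thm:phase}
Assume (A1), (A2), $\eta=0$ and $T=\infty$. An equilibrium exists for every $P_0>0$.
\begin{enumerate}
\item If $s^*>1/K$, every equilibrium is either egalitarian, or satisfies $\nu_1\equiv-s^*N'$ and $\limsup_{t\to\infty}s_1(t)\ge s^*$. In the egalitarian case, $a\to a_K$ and $\nu_k/N'\to-1/K$, and
\[
\lim_{t\to\infty}\frac1t\log\big(\mathcal H(t)-1\big)=-2\lambda_K
\]
unless all initial stakes are equal.
\item If $s^*<1$, and $X_1(0)$ is sufficiently large with $N'$ and the other data fixed, then every equilibrium is monopolistic.
\item If $s^*<1/K$ and $X_1(0)>X_2(0)$, then every equilibrium is monopolistic.
\end{enumerate}
\end{theorem}

Thus there are three phases. For $P_0>L'(1)$, all initial conditions decentralize. For $P_0<L'(1/K)$, any strict leader takes over. In between, both outcomes occur, depending on the initial stakes. By part (2), the constant $L'(1)$ in Theorem \ref{thm:main} cannot be lowered. Part (1) also identifies the staking ratio of an egalitarian equilibrium:
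\[
\frac{S(t)}{N(t)}\sim\frac{K-1}{\beta K}\cdot\frac{N'(t)}{N(t)}\longrightarrow0 .
\]

\subsection{The rate of contraction}

\begin{lemma}\label{lem:ric}
Given $a_*,\kappa_*,\varepsilon>0$, there are $\tau,\varepsilon'>0$ with the following property. Suppose that $d>0$ and $\ell\le0$ solve
\begin{equation}\label{eq:lin}
d'=(a-g)d+\kappa\ell,\qquad\ell'=a^2d
\end{equation}
on $[t,t+\tau]$, with continuous coefficients such that $|a-a_*|+|\kappa-\kappa_*|+|g|\le\varepsilon'$. Then
\[
\Big|\frac{d'(t)}{d(t)}+a_*\Big(\sqrt{\tfrac14+\kappa_*}-\tfrac12\Big)\Big|\le\varepsilon .
\]
\end{lemma}

\begin{proof}
The function $\Gamma:=-\ell/d\ge0$ solves $\Gamma'=\kappa\Gamma^2-(a-g)\Gamma-a^2$. The positive root $\Gamma_*$ of $\kappa_*\Gamma^2-a_*\Gamma-a_*^2$ satisfies $\kappa_*\Gamma_*=a_*(\frac12+\sqrt{\frac14+\kappa_*})$. Fix $r\in(0,\Gamma_*)$. For small $\varepsilon'$, we have $\Gamma'\le-c$ when $0\le\Gamma\le\Gamma_*-r$, and $\Gamma'\ge c\Gamma^2$ when $\Gamma\ge\Gamma_*+r$. Starting from the first region, $\Gamma$ becomes negative in bounded time. Starting from the second, it blows up in bounded time. So $|\Gamma(t)-\Gamma_*|<r$ if $\tau$ is large. Since $d'/d=a-g-\kappa\Gamma$, it suffices to take $r$ and $\varepsilon'$ small.
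\end{proof}

\subsection{Exit of the small miners}
Let $b\in(0,P_0)$ satisfy $\phi(P_0-b)=s^*/2$, and choose $\tau_0$ with $be^{\beta\tau_0/2}>M$.

\begin{lemma}\label{lem:exit}
Consider an equilibrium.
\begin{enumerate}
\item If $a\le\beta/2$ on $[t,t+\tau_0]$, then $\nu_k(t)\le0$ for all $k$. If in addition $X_k>0$ on $[t,t+\tau_0]$, then $\nu_k(t)\le-s^*N'(t)/2$.
\item If $a\to0$ and $X_1(0)>X_2(0)$, then the equilibrium is monopolistic.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) On this interval, $q_k'\ge\frac\beta2q_k$ wherever $X_k>0$. If $X_k>0$ throughout, then $q_k\le M$ forces $q_k(t)\le b$, which is the second claim. If $q_k(t)>P_0$, the miner keeps buying. So $X_k>0$ throughout, which contradicts the second claim.

(2) By (1), nobody buys at large times, so a stake that vanishes then stays zero. By Lemma \ref{lem:order}, it suffices to rule out that $X_2>0$ for all large $t$. In that case $q_2'\ge\frac\beta2q_2$ and $q_2\le M$ force $q_2=0$ for large $t$. The set $\{q_2=0\}$ is closed. It is also open, because near any of its points $X_2>0$ and $q_2$ solves a linear homogeneous equation. So $q_2\equiv0$, and then $q_1\equiv0$.

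It follows that $(X_1-X_2)'=a(X_1-X_2)$ on $[0,\infty)$. Hence $s_1>s_2$, and for large $t$,
\[
\big(\log(s_1-s_2)\big)'=-\frac1S\sum_k\nu_k\ge s^*a .
\]
But $\int^\infty a=\infty$, because $S\le S(0)+C(N-N(0))$ and $N\to\infty$. This contradicts $s_1\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:phase}}
There are five steps.

\smallskip\noindent{\bf Step 1} (existence).
We check the hypothesis of Proposition \ref{prop:exist}. Since $q_k\ge0$,
\begin{equation}\label{eq:Sgrow}
S'\ge(1-Ks^*)N'.
\end{equation}
If $s^*\le1/K$, this gives $S\ge S(0)$. If $s^*>1/K$, choose $b'\in(0,P_0)$ with $\gamma:=K\phi(P_0-b')-1>0$. By Lemma \ref{lem:order},
\begin{equation}\label{eq:agg}
q_K\le b'\quad\Longrightarrow\quad S'\le-\gamma N'.
\end{equation}
By Lemma \ref{lem:lower}(1), $a(t)\ge1$ implies $q_K(t)\ge c$. Since $s_K\le1/2$, we have $q_K'\le(2\beta-a/2)q_K$. So $\int_{(t-1)^+}^ta\le C$ at such times, and Lemma \ref{lem:yield} gives $S\ge cN'$.

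\smallskip\noindent{\bf Step 2} (the dichotomy).
Let $s^*>1/K$, and fix an equilibrium; constants may now depend on it. Since $X_1\ge S/K>0$, we have $\mu_1=0$. So either $q_1\equiv0$, or $q_1>0$ everywhere. In the first case, $X_1'=N'(s_1-s^*)$. As $X_1\ge0$ and $N\to\infty$, we get $\limsup s_1\ge s^*>1/K$.

In the second case, $q_K/q_1$ is nonincreasing by \eqref{eq:ratio} and Lemma \ref{lem:order}. So \eqref{eq:agg} yields \eqref{eq:liq} for $k=1$ and $U=S$, with the threshold $b'q_1(0)/q_K(0)$. Lemmas \ref{lem:lower}(2) and \ref{lem:yield} bound $a$ and all the $q_k$ above and below. By Proposition \ref{prop:contr}, the equilibrium is egalitarian and $q_k/q_1\to1$.

\smallskip\noindent{\bf Step 3} (the limiting yield).
In the egalitarian case, take any sequence $t_i\to\infty$. Along a subsequence, $(y,q_1)(t_i+\cdot)$ converges locally uniformly to a solution on $\mathbb R$ of
\[
y'=1+K\phi(q-P_0),\qquad(\log q)'=\beta\,\frac{y-y_*}{y},\qquad y_*:=\frac1{a_K},
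\]
whose components are bounded and bounded away from $0$. Put $q_*:=P_0-L'(1/K)>0$ and $E:=(y-y_*)\log(q/q_*)$. Then
\[
E'=\big(1+K\phi(q-P_0)\big)\log\frac q{q_*}+\beta\frac{(y-y_*)^2}y
\ge c\Big(\log^2\frac q{q_*}+(y-y_*)^2\Big)\ge c|E| .
\]
A bounded function on $\mathbb R$ with $E'\ge c|E|$ vanishes identically. So the limit is the constant $(y_*,q_*)$. Therefore $a\to a_K$, $q_k\to q_*$ and $\nu_k/N'\to-1/K$.

\smallskip\noindent{\bf Step 4} (the rate).
Take $d=y_1-y_K$ and $\ell=\log(q_1/q_K)\le0$, with $d(0)>0$. Suppose that $d$ vanishes for the first time at $t_0$. Then $\ell(t_0)=0$ by Lemma \ref{lem:order}, and all stakes are positive near $t_0$. So $(d,\ell)$ solves the linear system \eqref{eq:lin} near $t_0$, and vanishes before $t_0$, a contradiction. Thus $d>0$ at all times.

For large $t$ all stakes are positive, so \eqref{eq:lin} holds, and $\kappa\to q_*/L''(1/K)$. Lemma \ref{lem:ric} gives $d'/d\to-\lambda_K$. Since $(ad)^2\le\mathcal H-1\le K^2(ad)^2$, part (1) follows.

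\smallskip\noindent{\bf Step 5} (monopoly).
If $s^*<1/K$, then \eqref{eq:Sgrow} and $N'/N\to0$ give $a\to0$. Part (3) follows from Lemma \ref{lem:exit}(2).

Now let $s^*<1$. The constants $M$ and $\tau_0$ do not depend on $X_1(0)$. Since $|y_1'|\le C(1+y_1)$, there is $R$, also independent of $X_1(0)$, such that $y_1(t)\ge R$ implies $a\le\beta/2$ on $[t,t+\tau_0]$. Choose $t_1$ with $s^*(N(t_1)-N(0))>4X_2(0)$. By Lemma \ref{lem:upper}, if $X_1(0)$ is large, then $y_1\ge R$ and $s_2\le s^*/4$ on $[0,t_1+\tau_0]$. If $X_2$ were positive on this interval, Lemma \ref{lem:exit}(1) would give $X_2'\le-s^*N'/4$ on $[0,t_1]$, and hence $X_2(t_1)<0$. So $X_2=\dots=X_K=0$ at some time $t_2\le t_1+\tau_0$.

After $t_2$, as long as $y_1\ge R$, nobody buys. So $s_1=1$ and
\[
X_1(t)\ge X_1(t_2)+(1-s^*)\big(N(t)-N(t_2)\big).
\]
Since $N'/N\to0$, the right side exceeds $RN'(t)$ for all $t\ge t_2$ if $X_1(0)$ is large. So $y_1$ never falls to $R$, which proves part (2). \qed

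\section{Quadratic costs and large populations}\label{sc5}

For the Almgren--Chriss cost, the boundary between the two outcomes can be located almost exactly, and the large-population limit is explicit.

\begin{theorem}\label{thm:AC}
Let $\eta=0$, $T=\infty$, $L(u)=\rho u^2$ and $N'\equiv n$, with $\rho,n>0$. Thus $s^*=P_0/(2\rho)$. Set $\lambda_\infty:=\beta\big(\sqrt{1/4+s^*}-1/2\big)$.
\begin{enumerate}
\item Assume $a(0)\ge\beta$. If $\max(a(0),a_K)\,X_1(0)<s^*n$, every equilibrium is egalitarian. If $\beta X_1(0)>s^*n$ and $X_1(0)>X_2(0)$, every equilibrium is monopolistic. When $a(0)=\beta$, these two thresholds read $s_1(0)<(1-1/K)s^*$ and $s_1(0)>s^*$.
\item Assume $a(0)=\beta$. For every $\varepsilon\in(0,\lambda_\infty)$ there is $\omega>0$, depending only on $\varepsilon,\beta,\rho,P_0$, such that the following holds for every $K$ whenever $s_1(0)\le\omega$. The equilibrium is unique, $\beta\le a\le a_K$, and for all $j<k$ and $t\ge0$,
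\[
e^{-(\lambda_\infty+\varepsilon)t}\big(X_j(0)-X_k(0)\big)\le X_j(t)-X_k(t)\le e^{-(\lambda_\infty-\varepsilon)t}\big(X_j(0)-X_k(0)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Step 1} (the yield).
We have $y'=1-Ks^*+\frac1{2\rho}\sum_kq_k$. By Lemma \ref{lem:order} and Chebyshev's sum inequality, $\sum_ks_kq_k\le\frac1K\sum_kq_k$. Hence
\[
2\rho y''\le\Big(\beta-a\Big(1-\frac1K\Big)\Big)\sum_kq_k ,
\]
so $y$ is concave where $y<1/a_K$. If $y'<0$ at a point of this set, $y$ would become negative. Therefore $a\le\bar a:=\max(a(0),a_K)$.

Where $y>1/\beta$, each $q_k$ is nondecreasing: $q_k'\ge0$ on $\{X_k>0\}$, and $q_k=P_0$ on $\{X_k=0\}$. So $y$ is convex there. Since $y(0)\le1/\beta$, either $a\ge\beta$ at all times, or $a\to0$.

\smallskip\noindent{\bf Step 2} (the thresholds).
Suppose $\bar ay_1(0)<s^*$. Then $s^*>s_1(0)\ge1/K$. By Theorem \ref{thm:phase}(1), an equilibrium that is not egalitarian satisfies $y_1'=ay_1-s^*\le\bar ay_1-s^*$. This makes $y_1$ negative, so there is no such equilibrium.

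Suppose instead $\beta y_1(0)>s^*$. If $a\ge\beta$ at all times, then $y_1'\ge\beta y_1-s^*$, so $y_1\to\infty$, contradicting $y\le1/\beta$. So $a\to0$, and Lemma \ref{lem:exit}(2) applies. This proves part (1).

\smallskip\noindent{\bf Step 3} (no exit).
Let $a(0)=\beta$ and $s_1(0)\le\omega<s^*/2$. Note that $1/K\le\omega$ and $a_K\le2\beta$. By part (1), every equilibrium is egalitarian, so $a\to a_K$. Step 1 then gives $\beta\le a\le a_K$.

Since $q_k'\le a^2y_kq_k$, the function $w:=y_k+(q_k-P_0)^+$ satisfies $w'\le Cw$. If $X_k(t_0)=0$, then $w(t_0)=0$, so $X_k=0$ forever, contradicting $s_k\to1/K$. Hence all stakes are positive, and every pair $j<k$ satisfies \eqref{eq:lin} with $g=0$. By Lemma \ref{lem:order} and linearity, each gap is either identically zero or always positive.

\smallskip\noindent{\bf Step 4} (the rate).
Let $\tau,\varepsilon'$ be given by Lemma \ref{lem:ric} for $a_*=\beta$ and $\kappa_*=s^*$. The constants in $O(\cdot)$ below depend only on $\tau,\beta,\rho,P_0$. Suppose $s_1(t)\le3\omega$. The gap $d=y_1-y_K$ satisfies $d'\le2\beta d$, and $s_1\le1/K+ad$. So on $[t,t+\tau]$ we have $s_1=O(\omega)$ and $a=\beta+O(\omega)$. For every $k$, it follows that
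\[
(\log q_k)'=O(\omega),\qquad
\int_t^{t+\tau}(q_k-P_0)=2\rho\Big(y_k(t+\tau)-y_k(t)-\int_t^{t+\tau}s_k\Big)=O(\omega).
\]
So $q_k=P_0+O(\omega)$ on this interval, and $\kappa=s^*+O(\omega)$ for every pair. For small $\omega$, Lemma \ref{lem:ric} shows that the logarithmic derivative at time $t$ of every nonzero gap is within $\varepsilon$ of $-\lambda_\infty$.

In particular, $d$ is nonincreasing as long as $s_1\le3\omega$. During that time $s_1\le1/K+2\beta d(0)<3\omega$. So $s_1<3\omega$ forever, and the bounds on the gaps follow.

\smallskip\noindent{\bf Step 5} (uniqueness).
Mark a second equilibrium with tildes. Put $v_k:=y_k-\tilde y_k$, $l_k:=\log(q_k/\tilde q_k)$ and $V:=\sum_kv_k$. Using $a-\tilde a=-a\tilde aV$, we get
\[
v_k'=av_k-a\tilde s_kV+\kappa_kl_k,\qquad
l_k'=a^2v_k+a\tilde aV-a(a+\tilde a)\tilde s_kV,
\]
where $\kappa_k=s^*+O(\omega)$ by Step 4. Hence, in the Euclidean space $\mathbb R^K$,
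\[
(v\cdot l)'-a\,v\cdot l=\sum_k\kappa_kl_k^2+a^2|v|^2+a\tilde aV^2-aV\,\tilde s\cdot\big(l+(a+\tilde a)v\big).
\]
Since $|\tilde s|^2\le\tilde s_1\le3\omega$, the right side is at least $c(|v|^2+|l|^2)$ for small $\omega$, uniformly in $K$. So $e^{-\int_0^ta}\,v\cdot l$ is nondecreasing. It vanishes at $t=0$, and tends to $0$ as $t\to\infty$. Therefore $v\equiv0$ and $l\equiv0$.
\end{proof}

{\bf Comparison with price taking}: In the setting of part (2), let $K\to\infty$ with $\beta,\rho,P_0,n$ fixed and $s_1(0)\to0$. The yield tends uniformly to $\beta$. Summing the gaps shows that, for fixed $t$ and uniformly in $k$,
\[
Ks_k(t)=1+\big(Ks_k(0)-1\big)e^{-\lambda_\infty t}+o\big(1+Ks_k(0)\big).
\]
So if the empirical law of the normalized shares $Ks_k$ converges weakly at time $0$, it converges at every time, and the limit $m$ solves
\[
\partial_tm+\lambda_\infty\,\partial_x\big((1-x)m\big)=0 .
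\]

Now consider a price taker who faces the yield $\beta$ and has $\beta X(0)<s^*n$. Her unique optimal strategy is to sell exactly her rewards, $\nu=-\beta X(0)$. Indeed, put $q:=P_0-2\rho\beta X(0)/n>0$. The gain on $[0,t]$ from another strategy $(\widetilde X,\tilde\nu)$ is
\[
-qe^{-\beta t}\big(\widetilde X(t)-X(0)\big)-\frac\rho n\int_0^te^{-\beta r}(\tilde\nu-\nu)^2dr,
\]
and the first term is at most $qe^{-\beta t}X(0)$. So the price-taking problem has an equilibrium in which the staking profile never moves, and the game does not approach it. The reason is that the dilution effect and the marginal transaction cost are both of order $1/K$. If instead $\rho$ grows in proportion to $K$, with $Ks^*>1$ fixed, then $\lambda_K=O(1/K)$.

\medskip
{\em Example}: Take the baseline parameters of \cite[Section 4]{Tang26}, namely $n=5$, $S(0)=50$, $\beta=0.05$, $P_0=\rho=1$ and $K=10$, but with $\eta=0$ and $T=\infty$. Then $s^*=1/2$, which is in the intermediate phase. By Theorem \ref{thm:AC}(1), the chain decentralizes completely whenever every miner starts with less than half of the stake. The rate is $\lambda_K=(\sqrt{0.65}-0.5)/18\approx0.017$.

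\section{Conclusion and discussions}\label{sc6}

In the staking game, trading can remove all initial inequality, and liquidity decides whether it does. Without permanent impact, the test is whether one miner could sell the entire issuance at a positive marginal revenue. If she could, every equilibrium converges to equal shares. If that marginal revenue is negative, a sufficiently large holder becomes the only validator. The driving force toward equality is that large miners dilute themselves, an effect that a price-taking model omits.

Several questions remain. We proved uniqueness only in the setting of Theorem \ref{thm:AC}(2); the other results hold for all equilibria and do not need it. Permanent impact is covered only when it is small and the floor price stays above $L'(1)$, and the borderline cases $s^*=1$ and $s^*=1/K$ are not fully classified. We have not addressed the global well-posedness of the price-taking system of \cite{Tang26}. It would also be interesting to know whether the threshold survives with feedback strategies, random rewards, or unequal discount rates.

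\begin{thebibliography}{99}
\bibitem{AC01} R.~Almgren and N.~Chriss. Optimal execution of portfolio transactions. \emph{J. Risk}, 3(2):5--39, 2001.
\bibitem{AW22} N.~Arnosti and S.~M. Weinberg. Bitcoin: a natural oligopoly. \emph{Manag. Sci.}, 68(7):4755--4771, 2022.
\bibitem{BF07} R.~A. Becker and C.~Foias. Strategic Ramsey equilibrium dynamics. \emph{J. Math. Econom.}, 43:318--346, 2007.
\bibitem{Fanti} G.~Fanti, L.~Kogan, S.~Oh, K.~Ruan, P.~Viswanath, and G.~Wang. Compounding of wealth in proof-of-stake cryptocurrencies. In \emph{Financial Cryptography and Data Security}, 2019. arXiv:1809.07468.
\bibitem{Lloyd} N.~G. Lloyd. \emph{Degree Theory}. Cambridge University Press, 1978.
\bibitem{MS13} T.~Mitra and G.~Sorger. On Ramsey's conjecture. \emph{J. Econom. Theory}, 148:1953--1976, 2013.
\bibitem{OS16} M.~\"Ozer and \c{C}.~Sa\u{g}lam. Strategic interaction and catching up. \emph{Bull. Econ. Res.}, 68(2), 2016.
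\bibitem{Per26} M.~Perepelitsa. The financialization of Proof-of-Stake: asymptotic centralization under exogenous risk premiums. 2026. arXiv:2604.26076.
\bibitem{RS21} I.~Ro\c{s}u and F.~Saleh. Evolution of shares in a proof-of-stake cryptocurrency. \emph{Manag. Sci.}, 67(2):661--672, 2021.
\bibitem{Sorger} G.~Sorger. On the long-run distribution of capital in the Ramsey model. \emph{J. Econom. Theory}, 105:226--243, 2002.
\bibitem{Tang22} W.~Tang. Stability of shares in the Proof of Stake protocol -- concentration and phase transitions. 2022. arXiv:2206.02227.
\bibitem{Tangsuv} W.~Tang. Trading and wealth evolution in the Proof of Stake protocol. 2023. arXiv:2308.01803.
\bibitem{Tang26} W.~Tang. Proof of Stake economy under centralized exchanges -- a mean field model. 2026. arXiv:2606.09003.
\bibitem{Tullock} G.~Tullock. Efficient rent seeking. In \emph{Toward a Theory of the Rent-Seeking Society}, pages 97--112. Texas A\&M University Press, 1980.
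\end{thebibliography}

\end{document}
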